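\documentclass[aps,pre,preprint,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\begin{document}

\title{Minimax estimation of hazard ratios without smoothness under diffusing covariates: a curse of dimensionality that is only logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Debiased machine learning yields root-$n$ estimators of hazard ratios when the effect of the covariates can be learned fast enough, and the smoothness needed for this grows with the number $d$ of covariates. We ask what is possible with no smoothness at all in the time-homogeneous hazard model $\exp(\theta A_t+f(X_t))$ of Hayakawa and Asai, when the covariates fluctuate and are recorded in real time. Let the covariates follow a Brownian motion, and let $f$ and the intensities of treatment switching and dropout be arbitrary bounded measurable functions of the current state. We prove that the minimax mean squared error for $\theta$ has the exact order $(\ln n)^{k}/n$, where $k=\max(\lceil d/4\rceil-2,0)$. The rate is therefore parametric for up to eight covariates, and every four further covariates cost one logarithm. An unknown gradient drift costs at most two more. The estimator gives each event a signed weight, computed from the covariate path just before it, that cancels local selection in the risk set. If the intensities may depend on the time since enrollment, or if treatment may change the drift, the error is at least $n^{-8/d}$ up to logarithms.
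\end{abstract}

\keywords{survival analysis; hazard ratio; minimax rate; curse of dimensionality; diffusion process}

\maketitle

\section{Introduction}

Adjustment for many continuous covariates is a central difficulty in the estimation of treatment effects. For covariates measured once, uniformly consistent adjustment is in general impossible without smoothness \cite{RobinsRitov}. Root-$n$ estimation of standard causal functionals requires an average H\"older smoothness of at least $d/4$, where $d$ is the number of covariates \cite{Robins2009}. Structure-agnostic lower bounds give similar limits in terms of the accuracy with which nuisance functions are learned \cite{BKW,Hu2026}. Accordingly, the theories of partially linear and marker-dependent hazard models assume smooth or otherwise structured covariate effects \cite{Huang1999,Zhong2022,Nielsen1995,vandenBerg2021}.

Hayakawa and Asai \cite{HA} proposed a hazard model for observational data with dynamic treatment and covariates measured in real time. It has two distinctive features. The hazard does not depend on the time since enrollment (their Assumption 7), and treatment has no immediate effect on the evolution of the covariates (their Remark 1-4). They used these features to interpret the hazard ratio causally. For estimation they applied debiased machine learning \cite{Chernozhukov2018}, assuming that the covariate effect is learned in a kernel norm faster than $n^{-63/154}$. It is natural to ask whether the same two features can replace this assumption. There are indications that they help: continuous observation lowers the variance of kernel estimators for diffusions \cite{Castellana1986,Dalalyan2007}, and time-homogeneous marker information accelerates the estimation of conditional hazards \cite{Bagkavos2025}. These closest precedents, however, save a fixed number of dimensions and still assume smoothness.

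The present study shows that the saving can be almost complete. We consider Brownian covariates and time-homogeneous intensities that are merely bounded and measurable. For $n$ subjects, the minimax mean squared error of the log-hazard ratio has the exact order
\begin{equation}
\frac{(\ln n)^{k_d}}{n},\qquad k_d\overset{\mathrm{def}}{=}\max\left(\left\lceil \frac d4\right\rceil-2,\ 0\right). \label{rate}
\end{equation}
Thus $k_d=0$ for $d\leq8$, $k_d=1$ for $9\leq d\leq12$, $k_d=2$ for $13\leq d\leq16$, and so on. The reason is that Brownian fluctuation nearly randomizes a subject's position within a small neighborhood. The randomization is imperfect because subjects leave the risk set while it takes place. We show that this selection can be removed to any finite order by weights that do not depend on the unknown intensities.

Section \ref{sec_model} defines the model. Section \ref{sec_weights} constructs the weights (Propositions 1 and 2), and section \ref{sec_alg} gives the estimator. Section \ref{sec_rate} states the matching upper and lower bounds (Proposition 3). Section \ref{sec_nec} shows that the usual curse of dimensionality returns when time-homogeneity or the absence of a treatment effect on the drift is given up (Proposition 4). Section \ref{sec_disc} discusses limitations. The proofs and a list of notations (Table \ref{tab}) are in the Appendix.

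\section{Theories and Methods}

\subsection{Exponential hazard model with diffusing covariates} \label{sec_model}

We observe $n$ independent and identically distributed subjects. Each has a treatment $A_t\in\{0,1\}$ and covariates $X_t\in\mathbf{R}^d$. These are recorded continuously until the event time $T$, dropout, or the end of the study at $t=1$, whichever comes first. The reason for leaving is also recorded. Fix a constant $M$ and let $Q=[0,1]^d$.

\noindent{\bf Assumption 1 (time-homogeneous hazard).} {\it Given the past, the hazard of the event is
\begin{equation}
h(t|A_t,X_t)=\exp(\theta A_t+f(X_t)), \label{model}
\end{equation}
where $|\theta|\leq M$ and $f$ is a Borel function with $|f|\leq M$.}

\noindent{\bf Assumption 2 (time-homogeneous switching and dropout).} {\it Given the past, a subject with $A_t=a$ switches treatment with intensity $q_a(X_t)$ and drops out with intensity $\gamma_a(X_t)$. The functions $q_a$ and $\gamma_a$ are Borel, with values in $[0,M]$. Transitions do not occur simultaneously.}

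\noindent{\bf Assumption 3 (diffusing covariates).} {\it The density of $X_0$ is at most $M$, and $dX_t=\nabla\beta(X_t)dt+dW_t$. Here $W$ is a standard Brownian motion in the subject's filtration, and $\beta$ is a $C^2$ function whose first and second derivatives are bounded by $M$.}

\noindent{\bf Assumption 4 (positivity).} {\it Let $u_a(x)dx$ be the expected time in $[0,1/2]$ that a subject spends under observation with $A_t=a$ and $X_t\in dx$. Then $u_0,u_1\geq1/M$ on $Q$.}

Let $\mathcal{P}$ be the set of all laws satisfying Assumptions 1--4, and let $\mathcal{P}_0\subset\mathcal{P}$ be the subset with $\beta=0$. For a set $\mathcal{Q}$ of laws, the minimax risk is
\[
\mathcal{R}_n(\mathcal{Q})\overset{\mathrm{def}}{=}\inf_{\widehat\theta}\sup_{P\in\mathcal{Q}}\E_P(\widehat\theta-\theta)^2 .
\]

\noindent{\bf Remark 1.} Equation (\ref{model}) is the model of Ref.~\cite{HA} with one treatment variable, and Proposition 1 of that paper gives conditions under which $\theta$ is causal. The function $u_a$ is the density of their person-time measure $\mu_a$, restricted to the first half of the study. Assumptions 2 and 3 specify the data-generating process, which they left open. No continuity is required of $f$, $q_a$, $\gamma_a$ or the density of $(A_0,X_0)$.

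\subsection{Removing local selection with signed weights} \label{sec_weights}

In this section $d\geq5$. Let $p_t$ be the transition density of Brownian motion, and put
\[
G_\kappa(z)=\int_0^\infty e^{-\kappa t}p_t(z)dt,\qquad G=G_5 .
\]
For $x\neq y$, let $P_{x,y}$ be the law of a Brownian bridge $B$ from $x$ to $y$ whose duration $\zeta$ has density $e^{-5t}p_t(y-x)/G(y-x)$. This is Doob's conditioned Brownian motion \cite{Doob1957}. It is a strong Markov process that ends on first reaching $y$, and
\[
\widetilde B_s=B_s-x-\int_0^s\nabla\ln G(B_v-y)dv
\]
is a Brownian motion up to time $\zeta$.

\noindent{\bf Definition 1 (path weights).} {\it For $0<|x-y|\leq1$, let $D$ be the closed ball with diameter $[x,y]$, and let $\rho(z)=|z-x|\land|z-y|$. Define the vector fields
\begin{align}
J^e(z)&=\frac{z-e}{|D|}\int_1^\infty I_D(e+t(z-e))\,t^{d-1}dt\quad(e=x,y),\qquad J=J^x-J^y, \nonumber\\
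\psi_{x,y}(z)&=\frac{G(y-x)}{G(z-x)G(y-z)}\,J(z)\,I\{\rho(z)\geq1/n\}. \label{psi}
\end{align}
For a path $B$ from $x$ to $y$, set $F_0=1$ and, recursively,}
\begin{equation}
F_{K+1}(B)=1+\int_0^\zeta F_K(B_{[0,s]})\,\psi_{x,y}(B_s)\cdot d\widetilde B_s . \label{recursion}
\end{equation}

In Eq.~(\ref{recursion}), $B_{[0,s]}$ is treated as a complete path from $x$ to $B_s$.

\noindent{\bf Proposition 1 (weights that cancel an unknown exit rate).} {\it Let $K\geq0$, $p\geq1$, $n\geq3$ and $0<|x-y|\leq1$. For every Borel function $V$ with $|V|\leq\varepsilon\leq1$,
\begin{align}
\left|\E_{x,y}\left[F_K\exp\left(-\int_0^\zeta V(B_s)ds\right)\right]-1\right|&\leq C\left(\varepsilon^{K+1}+n^{-1}\right), \label{cancel}\\
\E_{x,y}|F_K|^p&\leq C(\ln n)^{Kp/2}. \label{moments}
\end{align}
The constant $C$ depends only on $d$, $K$ and $p$.}

\begin{proof}
See Appendix \ref{app1}.
\end{proof}

\noindent{\bf Remark 2.} Without weights, the expectation in Eq.~(\ref{cancel}) is a function $w(x)$ of the starting point, and $w(y)=1$. A stochastic integral used as a weight produces the gradient of $w$, as in Bismut's formula \cite{Bismut1984}. The field $J$, built from Bogovskii's kernel \cite{Bogovskii1979}, is a unit flow from $x$ to $y$. Integrating the gradient along this flow turns $w(x)$ into $w(y)$. Each point $z$ of the flow is itself reached with a selection bias, which the previous weight corrects. Time-homogeneity allows $w$ to be a function of position alone, so that spatial gradients suffice.

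We apply these weights to short pieces of the observed paths. Fix a radius $r$ and a kernel $0\leq\chi(x,y)\leq C$ that vanishes unless $y\in Q$ and $|x-y|\leq r$. Let $X^r_{[s,t]}$ be the rescaled path $v\mapsto X_{s+r^2v}/r$, $0\leq v\leq(t-s)/r^2$. Let $I^a(s,t)$ indicate that the subject is under observation with treatment $a$ throughout $[s,t)$. Define
\begin{align}
Z^a_t&=r^{-2}\int_0^{t\land1/2}I^a(s,t)\,\chi(X_s,X_t)\,\frac{e^{-5(t-s)/r^2}}{G((X_t-X_s)/r)}\,F_K(X^r_{[s,t]})\,ds, \label{Z}\\
v_a(y)&=r^{-d}\int\chi(x,y)\,u_a(x)\,e^{\beta(y)-\beta(x)}dx . \label{v}
\end{align}
The weight $Z^a_t$ is computed from the subject's own record up to time $t$.

\noindent{\bf Proposition 2 (weighted person-time).} {\it Suppose that Assumptions 1--3 hold, $r\leq n^{-1/(d+1)}$, and $n$ is large. There are functions $m_a$ on $Q$ such that, for all bounded Borel $\phi$,}
\begin{gather}
\E\int_0^1Z^a_t\phi(X_t)dt=\int_Qm_a\phi,\qquad \sup_Q|m_a-v_a|\leq C\left(r^{2K+2}+n^{-1}\right), \label{Zmean}\\
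\E\int_0^1\left(Z^a_t\phi(X_t)\right)^2dt\leq C(\ln n)^K\int_Q\phi^2 . \label{Zvar}
\end{gather}

\begin{proof}
See Appendix \ref{app2}.
\end{proof}

\noindent{\bf Remark 3.} Weighted events under treatment $a$ occur with density $e^{\theta a+f}m_a$. For $\beta=0$, the function $v_a$ is a local average of $u_a$, and it can be estimated without bias. Thus the weights replace the person-time density by a smoothed version while leaving $e^f$ untouched. The unknown $f$ then cancels from a ratio of Mantel--Haenszel type \cite{MH1959}.

\subsection{Estimation algorithm} \label{sec_alg}

We may assume $d\geq8$. Otherwise, append $8-d$ simulated independent Brownian coordinates, started uniformly on $[0,1]$. This changes only the constant in Assumption 4, and averaging the estimator over the simulation does not increase its risk. As in Ref.~\cite{Newey2018}, we estimate the two factors of a product on separate subsamples. Let $\widehat\E_1$ and $\widehat\E_2$ denote averages over the two halves of the sample.

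\noindent{\bf Step 1: Choice of radius, order and kernel.}

For $\mathcal{P}_0$, take $r=n^{-1/(d-4)}$, $K=k_d$ and $\chi(x,y)=\chi_1((y-x)/r)I_Q(y)$. Here $\chi_1$ is a smooth even probability density supported in the unit ball, and we write $\chi_r=r^{-d}\chi_1(\cdot/r)$.

For $\mathcal{P}$, take $r=n^{-1/(d+1)}$ and $K=k_d+2$. Divide $Q$ into equal cubes $Q_j$ of diameter between $r/2$ and $r$, and let $\chi(x,y)$ indicate that $x$ and $y$ lie in the same cube.

\noindent{\bf Step 2: Estimation of smoothed person-time.}

For $\mathcal{P}_0$, define
\begin{equation}
\Sigma_a(\phi)=\sum_{[s,t]}\left\{\phi(X_s)-\phi(X_t)+5\int_s^t\phi(X_v)dv\right\},\qquad
\widehat v_a(y)=\widehat\E_2\,\Sigma_a\big((G*\chi_r)(\cdot-y)\big). \label{vhat}
\end{equation}
The sum runs over the maximal subintervals of $[0,1/2]$ in which the subject is under observation with treatment $a$.

For $\mathcal{P}$, set $\widehat v_a(y)=|Q_j|^{-1}\widehat\E_2\int_0^1Z^a_tI_{Q_j}(X_t)dt$ for $y\in Q_j$.

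\noindent{\bf Step 3: Estimation of $\theta$.}

For $a=0,1$, compute
\begin{equation}
H_a=\widehat\E_1\left[I\{\text{event observed}\}\,Z^a_T\,\widehat v_{1-a}(X_T)\right]. \label{H}
\end{equation}
Let $\widehat\theta$ be the point of $[-M,M]$ nearest to $\ln(H_1/H_0)$. If $H_0\leq0$ or $H_1\leq0$, set $\widehat\theta=0$.

\section{Results on Minimax Risk}

\subsection{Result 1: The exact rate in every dimension} \label{sec_rate}

\noindent{\bf Proposition 3 (main result).} {\it For every $d\geq1$ there is a number $M_0(d)$ with the following property. For $M\geq M_0(d)$ there are constants $c,C>0$, depending only on $d$ and $M$, such that for all large $n$,
\begin{align}
c\,\frac{(\ln n)^{k_d}}{n}\ \leq\ \mathcal{R}_n(\mathcal{P}_0)\ &\leq\ C\,\frac{(\ln n)^{k_d}}{n}, \label{main}\\
\mathcal{R}_n(\mathcal{P}_0)\ \leq\ \mathcal{R}_n(\mathcal{P})\ &\leq\ C\,\frac{(\ln n)^{k_d+2}}{n}. \label{maindrift}
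\end{align}
The estimators of section \ref{sec_alg} attain the upper bounds.}

\begin{proof}
See Appendix \ref{app3} for the upper bounds and Appendix \ref{app4} for the lower bound.
\end{proof}

\noindent{\bf Remark 4-1.} The exponent can be read as follows. Comparisons between subjects resolve the covariate space down to the radius $r=n^{-1/(d-4)}$. Selection below this radius is a power series in $r^2$. Exactly $k_d$ of its terms exceed $n^{-1/2}$. Each must be removed within subjects, and each removal multiplies the variance by $\ln n$.

\noindent{\bf Remark 4-2.} The lower bound already holds when treatment is randomized at baseline and never changed. Dropout that depends on the current treatment and covariates suffices to rule out root-$n$ estimation for $d\geq9$.

\subsection{Result 2: The role of the structural assumptions} \label{sec_nec}

\noindent{\bf Proposition 4.} {\it Let $M\geq M_0(d)$. Change the definition of $\mathcal{P}$ in one of the following ways, keeping all bounds. For large $n$, the minimax risk of the resulting class is at least the stated quantity.
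\begin{itemize}
\item[(a)] If the covariates are frozen, $X_t=X_0$, it is at least $c$.
\item[(b)] If $\beta$ may depend on the current treatment, it is at least $cn^{-8/d}$.
\item[(c)] If $f$ and $\gamma_a$ may depend on $(t,x)$, it is at least $cn^{-8/d}(\ln n)^{-2}$, even for $\beta=0$.
\end{itemize}}

\begin{proof}
See Appendix \ref{app5}.
\end{proof}

\section{Discussion} \label{sec_disc}

Time-homogeneity was introduced in Ref.~\cite{HA} to make hazard ratios interpretable. Our results show that it also changes how accurately they can be estimated. With diffusing covariates, the dimension enters the minimax risk only through a power of $\ln n$, and no nuisance intensity has to be learned. By Proposition 4, fluctuation of the covariates does not achieve this alone. Once the intensities may vary arbitrarily with the time since enrollment, the polynomial exponent of the risk tends to zero as $d$ grows.

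The setting is idealized. Every covariate that enters the intensities must diffuse, so an arbitrary effect of a deterministic clock such as age is not covered. Paths are observed continuously and without noise, and switching and dropout depend only on the current state. The bounds concern fixed $d$, and we have not controlled the growth of the constants. We ran no simulations and make no claim about performance at practical sample sizes.

Three questions remain open. Equation (\ref{maindrift}) leaves a gap of two logarithms for an unknown gradient drift. The proof does not cover an unknown drift that is not a gradient. Finally, our lower bound uses covariate-dependent dropout, so fewer logarithms may suffice under purely administrative censoring.

\appendix
\section*{Appendix}

\begin{table}[h]
\caption{Notations\label{tab}}
\begin{tabular}{|l|l|}
\hline
{\bf Symbols} & {\bf Description}\\
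\hline\hline
$c$, $C$ & Positive constants, independent of $n$ and of the law, that may change between lines\\
$a\asymp b$ & $cb\leq a\leq Cb$\\
$a\land b$, $a\lor b$, $a_+$ & Minimum, maximum and positive part\\
$I_D$, $I\{\cdot\}$, $|D|$ & Indicators and Lebesgue measure\\
$\|\phi\|_2$, $*$ & Norm in $L^2(\mathbf{R}^d)$ and convolution\\
$\E_{x,y}$ & Expectation under $P_{x,y}$\\
$L$ & $\ln n$\\
\hline
\end{tabular}
\end{table}

We use the following consequence of Kac's moment formula \cite{Fitzsimmons1999}. Let $\mu$ be the time integral of a function $\phi\geq0$ along a Markov process. If $\E_z\mu\leq\alpha$ for every starting point $z$ with $\phi(z)>0$, then for every initial law,
\begin{equation}
\E\mu^j\leq j!\,\alpha^{j-1}\E\mu\qquad(j\geq1). \label{kac}
\end{equation}

\section{Proof of Proposition 1} \label{app1}

\begin{proof}
From the definition of $G_\kappa$,
\begin{equation}
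G_\kappa(z)\leq C|z|^{2-d},\qquad|\nabla G(z)|\leq C|z|^{1-d},\qquad G(z)\geq c|z|^{2-d}\ \text{ for }|z|\leq1. \label{green}
\end{equation}
In particular, for $|x-y|\leq1$,
\begin{equation}
\E_{x,y}e^{4\zeta}=G_1(y-x)/G_5(y-x)\leq C. \label{zeta}
\end{equation}
Splitting a Brownian bridge at time $s$, and integrating over the durations of both pieces, gives
\begin{equation}
\E_{x,y}\int_0^\zeta\Gamma_1(B_{[0,s]})\Gamma_2(B_{[s,\zeta]})ds
=\int\frac{G(z-x)G(y-z)}{G(y-x)}\,\E_{x,z}\Gamma_1\ \E_{z,y}\Gamma_2\,dz \label{split}
\end{equation}
for nonnegative path functionals, and hence for integrable ones.

{\it The flow.} Let $\phi$ be $C^1$. Integrating $\nabla\phi$ along the segment from $e$ to $m$, and averaging over $m\in D$, gives $\int J^e\cdot\nabla\phi=|D|^{-1}\int_D\phi-\phi(e)$. Hence
\begin{equation}
\int J\cdot\nabla\phi=\phi(y)-\phi(x). \label{flow}
\end{equation}
By convexity, $J$ vanishes outside $D$. In the integral defining $J^e$ we have $t\leq|x-y|/|z-e|$, so $|J|\leq C\rho^{1-d}$. On $D$, both $|z-x|$ and $|z-y|$ are at most $|x-y|$. Therefore Eq.~(\ref{green}) gives
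\begin{equation}
|\psi_{x,y}|\leq C(\rho\lor n^{-1})^{-1}I_D,\qquad\int|J|\leq C,\qquad\int_{\rho<1/n}|J|\leq C/n. \label{flowbound}
\end{equation}

{\it Moments.} Write $d\mu_s=|\psi_{x,y}(B_s)|^2ds$ and $\mu=\int_0^\zeta d\mu_s$. Let $z_0\in D\setminus\{y\}$. For every $z$, one of $|z-z_0|$ and $|z-y|$ is at least $|z_0-y|/2$. By Eqs.~(\ref{green}), (\ref{split}) and (\ref{flowbound}) and the rearrangement inequality,
\begin{align*}
\E_{z_0,y}\mu&\leq C\int_D\left(|z-z_0|^{2-d}+|z-y|^{2-d}\right)(\rho\lor n^{-1})^{-2}dz\\
&\leq C\int_{|z|\leq1}|z|^{2-d}(|z|\lor n^{-1})^{-2}dz\leq CL .
\end{align*}
Thus $\E_{x,y}\mu^j\leq j!(CL)^j$ by Eq.~(\ref{kac}).

Suppose that $F_K$ is defined and satisfies Eq.~(\ref{moments}) for all $p$. By Eq.~(\ref{split}), $F_K(B_{[0,s]})$ is defined for $d\mu_s$-almost every $s$, and
\[
\E_{x,y}\int|F_K(B_{[0,s]})|^{2p}d\mu_s\leq CL^{Kp+1}.
\]
So the integral in Eq.~(\ref{recursion}) exists. It is a limit in probability of measurable approximations. Choosing a rapidly convergent subsequence measurably in $(x,y)$ makes $F_{K+1}$ a measurable function of the path. For an integer $p\geq2$, the Burkholder--Davis--Gundy and H\"older inequalities give
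\[
\E_{x,y}|F_{K+1}-1|^p\leq C\,\E_{x,y}\left(\int F_K^2d\mu_s\right)^{p/2}
\leq C\left(\E_{x,y}\mu^{p-1}\right)^{1/2}\left(\E_{x,y}\int|F_K|^{2p}d\mu_s\right)^{1/2}.
\]
The right-hand side is at most $CL^{(K+1)p/2}$. This proves Eq.~(\ref{moments}) by induction.

{\it The unweighted expectation.} Put $\Phi=\exp(-\int_0^\zeta V(B_s)ds)$ and $w(z)=\E_{z,y}\Phi$. Since $1-\Phi=\int_0^\zeta V(B_s)\exp(-\int_s^\zeta V(B_v)dv)ds$, Eq.~(\ref{split}) gives
\[
G(z-y)(1-w(z))=\int G(z-z')V(z')G(z'-y)w(z')dz'.
\]
Here $G(z'-y)w(z')\leq G_4(z'-y)\leq C|z'-y|^{2-d}$. Because $d\geq5$, scaling shows that the right-hand side is at most $C\varepsilon|z-y|^{4-d}$ in absolute value, and that its gradient is at most $C\varepsilon|z-y|^{3-d}$. Away from $y$, it is locally in $W^{2,p}$ for all $p<\infty$. Dividing by $G(z-y)$, we obtain
\begin{equation}
|w(z)-1|\leq C\varepsilon|z-y|^2,\qquad|\nabla w(z)|\leq C\varepsilon|z-y|\qquad(|z-y|\leq1). \label{w}
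\end{equation}
In particular, $w$ extends to a $C^1$ function with $w(y)=1$.

{\it Cancellation.} By the Markov property and Eq.~(\ref{zeta}), the process $\exp(-\int_0^sV(B_v)dv)w(B_s)$, stopped at $\zeta$, is a square-integrable martingale with terminal value $\Phi$. It\^o's formula holds for functions locally in $W^{2,p}$ with $p>d$ (section 2.10 of Ref.~\cite{Krylov1980}). It shows that this martingale has differential $\exp(-\int_0^sV(B_v)dv)\nabla w(B_s)\cdot d\widetilde B_s$. The It\^o isometry and Eqs.~(\ref{psi}) and (\ref{split}) now give
\[
\E_{x,y}[F_{K+1}\Phi]=w(x)+\int_{\rho\geq1/n}\E_{x,z}[F_K\Phi]\ J(z)\cdot\nabla w(z)\,dz .
\]
On the other hand, $1=w(x)+\int J\cdot\nabla w$ by Eq.~(\ref{flow}). Let $e_K$ be the supremum of the left-hand side of Eq.~(\ref{cancel}) over $0<|x-y|\leq1$. Subtracting the two identities and using Eqs.~(\ref{flowbound}) and (\ref{w}), we get
\[
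e_0\leq C\varepsilon,\qquad e_{K+1}\leq C\varepsilon\,(e_K+n^{-1}).
\]
This proves Eq.~(\ref{cancel}).
\end{proof}

\section{Proof of Proposition 2} \label{app2}

\begin{proof}
By Girsanov's theorem and It\^o's formula, the density of the covariate path on $[0,t]$ with respect to Brownian motion is
\[
\exp\left(\beta(X_t)-\beta(X_0)-\tfrac12\int_0^t(\Delta\beta+|\nabla\beta|^2)(X_s)ds\right).
\]
Since $|\beta(y)-\beta(x)|\leq C|y-x|$, the density of $X_t$ is bounded by $C$ for $t\leq1$, and so is $u_a$. Put
\[
V(z)=r^2\left\{e^{\theta a+f}+q_a+\gamma_a+\tfrac12(\Delta\beta+|\nabla\beta|^2)\right\}(rz).
\]
Then $|V|\leq Cr^2\leq1$. Define $\Phi$ from this $V$ as in Appendix \ref{app1}.

Continue the process beyond $t=1$ with the same dynamics. The Markov property at time $s$, time-homogeneity and Brownian scaling give, for a path functional $\Gamma$,
\begin{align}
&\E\int_0^{1/2}\!\!\int_s^\infty I^a(s,t)\,r^{-2}e^{-5(t-s)/r^2}\,\Gamma(X^r_{[s,t]})\,dt\,ds\nonumber\\
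&\qquad=r^{-d}\iint u_a(x)e^{\beta(y)-\beta(x)}G\left(\frac{y-x}{r}\right)\E_{x/r,y/r}[\Gamma\Phi]\,dx\,dy . \label{master}
\end{align}
Take $\Gamma=\chi\phi F_K/G$, with $\chi$, $\phi$ and $G$ evaluated at the endpoints as in Eqs.~(\ref{Z}) and (\ref{Zmean}). Equation (\ref{cancel}) then yields Eq.~(\ref{Zmean}) with $\int_0^1$ replaced by $\int_0^\infty$. On the discarded range $t>1$ we have $\zeta>1/(2r^2)$. By Eqs.~(\ref{moments}) and (\ref{zeta}), this range changes $m_a$ by at most
\[
C\sup_{|x-y|\leq1}\E_{x,y}\left[|F_K|e^{\zeta}I\{\zeta>1/(2r^2)\}\right]\leq CL^{K/2}e^{-1/(2r^2)}\leq C/n .
\]

For Eq.~(\ref{Zvar}), apply the Cauchy--Schwarz inequality in Eq.~(\ref{Z}) with respect to the measure $r^{-2}e^{-5(t-s)/r^2}ds$, whose mass is at most one. Then use Eq.~(\ref{master}) with $\Gamma=(\chi\phi F_K/G)^2$. The bound follows because $1/G\leq C$ on the unit ball and $\E_{x,y}[F_K^2\Phi]\leq CL^K$.
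\end{proof}

\section{Proof of the upper bounds in Proposition 3} \label{app3}

\begin{proof}
Both choices in Step 1 satisfy $r^{2K+2}\leq n^{-1/2}$, so $m_a=v_a+O(n^{-1/2})$ uniformly on $Q$. We first show that there is a function $g\asymp1$, the same for $a=0$ and $a=1$, such that uniformly on $Q$,
\begin{equation}
\E\widehat v_a=gv_a+O(n^{-1/2}),\qquad\Var\,\widehat v_a(y)\leq C,\qquad\Var\int_Q\phi\widehat v_a\leq\frac{CL^K}{n}\int_Q\phi^2 . \label{three}
\end{equation}

{\it The class $\mathcal{P}_0$.} It\^o's formula gives $\E\Sigma_a(\phi)=\int u_a(5\phi-\frac12\Delta\phi)$ for smooth $\phi$ with bounded derivatives. Since $(5-\frac12\Delta)(G*\chi_r)=\chi_r$, we get $\E\widehat v_a=v_a$, so that $g=1$.

Let $N$ count all transitions of the subject. Then
\[
|\Sigma_a(\phi)|\leq|\phi(X_0)|+|\phi(X_{1/2})|+\int_0^{1/2}|\phi(X_t)|\,(5dt+dN_t).
\]
The intensity of $N$ and the densities of $X_t$ are bounded. Separating $N$ into its compensator and a martingale gives $\E\Sigma_a(\phi)^2\leq C\|\phi\|_2^2$. By Plancherel's theorem, $\|G*\chi_r\|_2^2\leq Cr^{4-d}=Cn$, and $\|G*\chi_r*\phi\|_2\leq\|\phi\|_2$. These two bounds give the two variance bounds in Eq.~(\ref{three}).

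{\it The class $\mathcal{P}$.} On each cube $Q_j$, the function $v_a$ is a constant multiple of $e^{\beta}$. Hence Eq.~(\ref{Zmean}) gives the first claim with $g=e^{-\beta}|Q_j|^{-1}\int_{Q_j}e^\beta$ on $Q_j$. The third claim follows from Eq.~(\ref{Zvar}), applied to the function obtained by averaging $\phi$ over each cube. Taking $\phi=I_{Q_j}/|Q_j|$ in it gives $\Var\,\widehat v_a(y)\leq CL^Kr^{-d}/n\leq C$.

{\it The ratio.} Condition on the second half of the sample. By Assumption 1 and Proposition 2, $H_a$ has conditional mean $e^{\theta a}\int_Qe^fm_a\widehat v_{1-a}$. Its conditional variance is at most $CL^Kn^{-1}\int_Q\widehat v_{1-a}^{\,2}$. Equation (\ref{three}) therefore gives
\[
\E(H_a-e^{\theta a}H)^2\leq\frac{CL^K}{n},\qquad H\overset{\mathrm{def}}{=}\int_Qe^fg\,v_0v_1 .
\]
Assumption 4 gives $H\geq c$. Since $\widehat\theta$ and $\theta$ lie in $[-M,M]$, it follows that
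\[
|\widehat\theta-\theta|\leq C\left(|H_0-H|+|H_1-e^\theta H|\right).
\]
Hence $\E(\widehat\theta-\theta)^2\leq CL^K/n$.
\end{proof}

\section{Proof of the lower bound in Proposition 3} \label{app4}

We use Le Cam's inequality in the following form. Suppose that two priors are concentrated on $\theta=0$ and $\theta=\theta_1$, and that the resulting laws of the sample are within total variation $1/2$. Then the minimax risk is at least $\theta_1^2/8$. Our priors prescribe moments of a nuisance amplitude, a device borrowed from the estimation of nonsmooth functionals \cite{Lepski1999}.

\begin{proof}
In all laws below, $A$ is a fair coin that never changes, $X_0$ is uniform on $Q$ and independent of $A$, and all intensities are periodic. We therefore regard $X$ as a stationary Brownian motion on the unit torus. The total exit rate, which is the sum of the event and dropout intensities, will be at most $6$. Thus Assumptions 1--4 hold when $M\geq M_0(d)$.

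If $k_d=0$, take $f=0$ and no dropout, and compare $\theta=0$ with $\theta_1=cn^{-1/2}$. The Kullback--Leibler divergence is at most $Cn\theta_1^2$, which proves the claim. From now on let $k=k_d\geq1$, so that $4k\leq d-5$.

{\it Step 1: Scales and parameters.} Put $\eta=1/(40d)$ and
\[
r=n^{-1/(d-9/2)},\qquad r_1=r^{1-\eta},\qquad R\asymp r^{1-2\eta},\qquad\epsilon=r^2,\qquad\tau_0=r^{2-5\eta},
\]
where $1/R$ is an integer. Then
\begin{equation}
nR^{d-4}\leq Cr^{1/2-2d\eta}\to0. \label{sparse}
\end{equation}
Let $0\leq\varphi\leq1$ be a fixed smooth step function of $\ln(|x|/r)/\ln(r_1/r)$, equal to $1$ for $|x|\leq r$ and to $0$ for $|x|\geq r_1$. It satisfies $|\nabla\varphi|\leq C/(L|x|)$, and $\epsilon|\Delta\varphi|\leq C/L\leq1$.

Divide the torus into cubic blocks of side $R$. Each block has a parameter $(z,s,\ell)$. Here $z$ is a point of the block at distance at least $r_1$ from its boundary, $s\in[-1,1]$, and $\ell=\pm1$. At a point $x$ of the block, set
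\begin{equation}
e^{f(x)}=1+\tfrac12\ell\,I\{|x-z|\leq r\},\qquad\text{total exit rate}=5+\tfrac12A\epsilon s\,\Delta\varphi(x-z). \label{lbmodel}
\end{equation}
The dropout intensity is the total exit rate minus $e^{\theta A+f}$. For small $\theta\geq0$, both intensities lie in $[1/2,5]$. For fixed $z$, both are affine in $(s,\ell)$.

{\it Step 2: Priors.} Let $\pi_0$ make $z$, $s$ and $\ell$ independent and uniform. Let $\Pi$ be the polynomial of degree at most $k$ with
\[
\pi_0[\Pi(s)]=0,\qquad\pi_0[\Pi(s)s^j]=(-1)^jj!\binom kj\epsilon^{k-j}\quad(1\leq j\leq k).
\]
These moments are bounded, so $|\Pi|\leq C$ on $[-1,1]$. For a number $Y$ with $\epsilon|Y|\leq\tau_0$, expanding the exponential gives
\begin{align}
\pi_0[\Pi(s)e^{\epsilon sY}]&=\epsilon^k\{(1-Y)^k-1\}+O(\tau_0^{k+1}), \label{exact}\\
\left|\pi_0[\Pi(s)s^je^{\epsilon sY}]\right|&\leq C\tau_0^{(k-j)_+}\qquad(j\geq0). \label{crude}
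\end{align}

Let $\varpi\asymp(r/R)^d$ be the volume of a ball of radius $r$ divided by the volume available to $z$. For a small constant $c_0$, define $\theta_1$ and $\delta$ by
\begin{equation}
\theta_1=c_0\sqrt{L^k/n},\qquad1-e^{-\theta_1}=\tfrac12\delta\varpi\epsilon^k . \label{theta1}
\end{equation}
Since $4k\leq d-5$, we have
\begin{equation}
\delta\leq CL^{k/2}r^{1/4-2d\eta}\to0,\qquad\delta\tau_0^k\leq C\theta_1r^{-4d\eta},\qquad\tau_0^{k+1}\leq r\epsilon^k. \label{sizes}
\end{equation}
So $\pi_1=(1+\delta\ell\Pi(s))\pi_0$ is a probability law. Under the null prior, $\theta=0$ and the blocks are independent with law $\pi_0$. Under the alternative prior, $\theta=\theta_1$ and the blocks are independent with law $\pi_1$.

{\it Step 3: Reduction to posterior intensities.} Reveal the subjects one after another, each in time order. Treatments and covariate increments have the same law under both priors. By the innovation theorem, the event and dropout intensities under a prior are their posterior means given the data revealed so far. Let $\mathcal{D}_{i,t}$ be the sum of the two absolute differences between the priors, for subject $i$ at time $t$. Set $\mathcal{D}_{i,t}=0$ once that subject has left. All intensities lie in $[1/2,5]$, so the likelihood formula for counting processes (chapter II of Ref.~\cite{ABGK}) bounds the Kullback--Leibler divergence by
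\begin{equation}
C\sum_{i=1}^n\int_0^1\E\,\mathcal{D}_{i,t}^2\,dt, \label{KL}
\end{equation}
with the expectation taken under the null prior. It suffices to show that each integral is at most $C\theta_1^2L^{-k}$.

The likelihood is a product over blocks, and so is the posterior. Consider the block that contains the current position $X_t$ of subject $i$. Let $N$ be the number of earlier events and dropouts in it. Its likelihood is
\begin{equation}
e^{\epsilon sY(z)}\prod_{m=1}^N\alpha_m(z,s,\ell),\qquad Y(z)=-\tfrac12\sum\int\Delta\varphi(X_v-z)dv . \label{block}
\end{equation}
Here the $\alpha_m$ are the intensities of those $N$ exits, and the sum runs over the treated paths revealed so far, including the current one.

Let $\tau$ be the total time that all revealed paths have spent in this block. Then $\epsilon|Y(z)|\leq\tau$. Call the block {\it fresh} if no earlier subject has entered it.

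{\it Step 4: Probability bounds.} On the torus, the expected occupation density of Brownian motion up to time $1$ is at most $C|x|^{2-d}$ at distance $|x|$ from the start. Also, $B_v=X_{t-v}-X_t$ is a Brownian motion, by stationarity.

Given all parameters and the path of subject $i$, the earlier subjects are independent. Each has an event or drops out in the block with probability at most $CR^d$. Each enters the block with probability at most $CR^{d-2}$, because an entry is followed by an expected time $cR^2$ in the concentric cube of side $3R$ along the unstopped path. By Eq.~(\ref{kac}), the time $\tau'$ that one earlier subject spends in the block satisfies $\E e^{c\tau'/R^2}\leq1+CR^{d-2}$. The same inequality, applied to $B$, bounds the corresponding moment for subject $i$ by $C$. With Eq.~(\ref{sparse}), we obtain
\begin{equation}
P(N\geq j)\leq(CnR^d)^j,\qquad P(\text{not fresh})\leq CnR^{d-2},\qquad P(\tau>\tau_0)\leq Ce^{-cr^{-\eta}}. \label{probs}
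\end{equation}
Since $\mathcal{D}_{i,t}\leq C$, the event $\tau>\tau_0$ contributes less than any power of $1/n$. We assume $\tau\leq\tau_0$ below.

{\it Step 5: Blocks that are not fresh.} A posterior intensity is a ratio of two prior means. The denominator is the mean of Eq.~(\ref{block}), and it is at least $c^{N+1}$. The numerator has one more factor $\alpha_{N+1}$.

Changing $\theta$ from $\theta_1$ to $0$ in these factors changes the ratio by at most $C^{N+1}\theta_1$. Changing $\pi_1$ to $\pi_0$ then changes the numerator by
\[
\delta\,\pi_0\left[\ell\,\Pi(s)e^{\epsilon sY(z)}\prod_{m=1}^{N+1}\alpha_m\right].
\]
A term survives the average over $\ell$ only if at least one of the affine factors supplies an $\ell$. What remains of the product is therefore a polynomial in $s$ of degree at most $N$. By Eq.~(\ref{crude}), the change is at most $C^{N+1}\delta\tau_0^{(k-N)_+}$. The same bound holds for the denominator. Hence, by Eq.~(\ref{sizes}),
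\[
\mathcal{D}_{i,t}\leq C^{N+1}\left(\theta_1+\delta\tau_0^{(k-N)_+}\right)\leq C^{N+1}\tau_0^{-N}\theta_1r^{-4d\eta}.
\]
Now use Eqs.~(\ref{sparse}) and (\ref{probs}) and $\tau_0\geq R^2$. The contribution to $\E\mathcal{D}_{i,t}^2$ is at most
\[
C\theta_1^2r^{-8d\eta}\left\{nR^{d-2}+\sum_{j\geq1}(CnR^d\tau_0^{-2})^j\right\}\leq C\theta_1^2r^{1/2-10d\eta}=C\theta_1^2r^{1/4}.
\]

{\it Step 6: Fresh blocks.} Here $N=0$, so the block likelihood does not involve $\ell$. The posterior of $(z,s)$ is then the same under both priors, and so is the total exit rate. It remains to compare the event intensities.

Under the null prior, the event intensity is $1$. Under the alternative it is also $1$ for an untreated subject, because $Y=0$ and $\pi_0[\Pi]=0$. For a treated subject it is
\[
e^{\theta_1}\left(1+\frac\delta2\,\frac{\pi_0[I\{|X_t-z|\leq r\}\Pi(s)e^{\epsilon sY(z)}]}{\pi_0[e^{\epsilon sY(z)}]}\right).
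\]
The denominator is $1+O(\tau_0)$. Let $\mathcal{B}$ be the event that $X_t$ is within $2r_1$ of the boundary of its block, so that $P(\mathcal{B})\leq Cr^\eta$. Outside $\mathcal{B}$, we have $\pi_0(|X_t-z|\leq r)=\varpi$. By Eq.~(\ref{theta1}), the term $-\epsilon^k$ in Eq.~(\ref{exact}) then cancels the factor $e^{\theta_1}$ exactly. Using Eqs.~(\ref{crude}) and (\ref{sizes}) for the remainders, we get
\begin{equation}
\mathcal{D}_{i,t}\leq C\theta_1\left(r^{-d}\int_{|x|\leq r}|1-Y_x|^kdx+r+I_{\mathcal{B}}\right),\qquad Y_x=-\tfrac12\int_0^t\Delta\varphi(x+B_v)dv. \label{fresh}
\end{equation}

For $|x|\leq r$ we have $\varphi(x)=1$, so It\^o's formula gives
\[
1-Y_x=\varphi(x+B_t)-\int_0^t\nabla\varphi(x+B_v)\cdot dB_v .
\]
By the occupation bound in Step 4 and the rearrangement inequality, from any starting point $x'$,
\[
\E\int_0^1|\nabla\varphi(x'+B_v)|^2dv\leq\frac{C}{L^2}\int_{|z|\leq r_1}|z|^{2-d}(|z|\lor r)^{-2}dz\leq\frac CL .
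\]
Equation (\ref{kac}) and the Burkholder--Davis--Gundy inequality bound the $2k$-th moment of the stochastic integral by $CL^{-k}$. Moreover, $\int_0^1\E\varphi(x+B_t)dt\leq Cr_1^2$. By Eq.~(\ref{fresh}), fresh blocks contribute at most $C\theta_1^2L^{-k}$ to $\int_0^1\E\mathcal{D}_{i,t}^2dt$.

Steps 4--6 bound Eq.~(\ref{KL}) by $Cn\theta_1^2L^{-k}=Cc_0^2$ for large $n$. For small $c_0$, Pinsker's and Le Cam's inequalities give $\mathcal{R}_n(\mathcal{P}_0)\geq c_0^2L^k/(8n)$.
\end{proof}

\section{Proof of Proposition 4} \label{app5}

\begin{proof}
The argument uses random signs on a fine grid, as in Refs.~\cite{RobinsRitov,Robins2009}. We again work on the torus, with treatment assigned by a fair coin and never changed.

Let $1/b$ be an even integer with $b\asymp c_0n^{-2/d}$, where $c_0$ is small, and divide the torus into cubes $B_j$ of side $b$. Let $\phi_j$ be translates of one smooth function with values in $[0,1]$, equal to $1$ within distance $b$ of $B_j$ and to $0$ beyond distance $2b$. Its derivatives of order $i\leq2$ can be taken to be $O(b^{-i})$. Let $\omega_j$ be uniform random signs. They are independent, except that cubes differing by the shift $e_*=(1/2,0,\ldots,0)$ have opposite signs. For small $\epsilon>0$, put
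\[
g=1+\epsilon\sum_j\omega_j\phi_j,\qquad\lambda=1-\tfrac12\sum_j\omega_jI_{B_j},\qquad e^{\theta_1}(1-\epsilon/2)=1 .
\]
Then $g$ is a probability density with values in $[1/2,2]$, and $\theta_1\asymp\epsilon$. Averaging over the signs gives
\begin{equation}
\E[\lambda(y)-1]=0,\qquad\E[g(x)(e^{\theta_1}\lambda(y)-1)]=0\quad\text{for }|x-y|\leq b. \label{signs}
\end{equation}

Untreated subjects start uniformly, have no drift, and have total exit rate $5$. Treated subjects start from $g$, and their dynamics are specified below. Under the null prior, $\theta=0$ and $f=0$. Under the alternative, $\theta=\theta_1$ and $e^f=\lambda$. Dropout is adjusted so that the total exit rates are the same under both priors. The two likelihoods of a subject who leaves at time $S<1$ thus differ only in the final intensity factor, by $\pm(e^{\theta_1A}\lambda(X_S)-1)$.

Call two points {\it close} if one lies within $C_1b$ of the other or of its shift by $e_*$, where $C_1=C_1(d)$ is large. In each case we exhibit an event of probability at least $1/2$ on which the two sample densities agree. Le Cam's inequality then gives a risk of at least $c\epsilon^2$.

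(a) Give treated subjects total exit rate $5$, and let $\epsilon$ be a small constant. Before the final factor, the likelihood of a treated subject is $g(X_S)e^{-5S}$. With probability at least $1-Cn^2b^d\geq1/2$, no two final positions are close. On this event, different subjects involve independent signs, and Eq.~(\ref{signs}) shows that the densities agree.

(b) Give treated subjects drift $\nabla\ln g$ and total exit rate $5-\Delta g/(2g)$, with $\epsilon=cb^2$. The bounds in Assumptions 1--4 hold. By the Girsanov formula in Appendix \ref{app2}, the likelihood before the final factor is again $g(X_S)e^{-5S}$. The argument of (a) applies.

(c) Divide time into slots $m=0,1,\ldots$ of length $\sigma=cb^2/L$. Take an independent copy $\omega^m$ of the signs for each slot. In slot $m$, build $\lambda$ from $\omega^m$, and give treated subjects the total exit rate $5-c_1\sum_j\omega_j^{m+1}\phi_j$, where $c_1$ is small. Build $g$ from $\omega^0$, with $\epsilon=\tanh(c_1\sigma)\asymp b^2/L$.

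Consider the event on which both of the following hold. First, every path oscillates by at most $b$ over any two consecutive slots. Second, whenever a subject leaves in slot $m$, no other subject observed at time $(m-1)_+\sigma$ is at that time close to the exit position. Gaussian tail bounds and bounded densities show that this event has probability at least $1-o(1)-Cn^2b^d\geq1/2$.

On this event, suppose that a subject leaves from $B_j$ in a slot $m\geq1$. The sign $\omega_j^m$ enters the sample likelihood only through this subject's final factor and the factor $\exp(Ac_1\sigma\omega_j^m)$. By the choice of $\epsilon$,
\[
\E\left[\exp(Ac_1\sigma\omega_j^m)\left\{e^{\theta_1A}(1-\omega_j^m/2)-1\right\}\right]=0\qquad(A=0,1).
\]
For an exit in slot $0$, Eq.~(\ref{signs}) gives the same cancellation. We can therefore replace the alternative final factors by the null ones, one subject at a time, without changing the sample density.
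\end{proof}

\end{document}
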